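# Constant-Rate Downlink Communication for Federated Learning: Analytic Losses Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client selected in cross-device federated learning (FL) usually holds no earlier model, so the server must broadcast the weights rather than their change. Zheng, Shen and Chen proved that $\mathcal O(\log t)$ bits per weight in round $t$ preserve the $\mathcal O(1/T)$ rate of FedAvg, and asked whether fewer suffice. We show that the answer is decided by analyticity. We first construct a fixed-length scalar quantizer $Q$ with complex outputs such that $\mathbb E\,\Phi(Q(w))=\Phi(w)$ for every map $\Phi$ that is holomorphic on a ball slightly larger than the quantization error. For analytic losses, FedAvg then converges at rate $\mathcal O(1/T)$ with stateless clients and a constant number of bits per weight on both links. We next determine the number of downlink bits needed by arbitrary protocols, for every log-convex smoothness class, dimension and horizon, up to an additive logarithmic term. The result is a dichotomy. A constant bit-width gives the $\mathcal O(1/T)$ rate uniformly in the dimension if the class is analytic, and gives no such polynomial rate otherwise.

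## I. Introduction

Federated learning trains a model by exchanging it repeatedly between a server and many devices [2]. The two directions of this exchange behave differently. A client can upload the change it made to the model, and a constant number of bits per weight describes that change well enough. The server cannot do the same under partial participation, because a newly selected client has no model to which a change could be applied.

Zheng, Shen and Chen [1] quantified this asymmetry. Their $\mathcal O(1/T)$ guarantee for FedAvg uses a constant bit-width in the uplink, but a bit-width growing like $\log t$ in the downlink. They left open whether this growth can be avoided [1, Sec. V-B]. The obstacle is bias. Stochastic rounding preserves the mean of the weights, but it does not preserve the mean of a nonlinear gradient evaluated at them.

This paper removes the bias for analytic losses and determines its cost for the other smoothness classes. It makes three contributions.

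1. **A quantizer that is unbiased for holomorphic maps.** One bit added to nearest rounding, decoded as a complex number using a shared random phase, preserves the expectation of every holomorphic function (Theorem 1). The encoder does not need to know the function.

2. **FedAvg with constant-rate links.** For analytic losses, a quantized round equals a full-precision round plus zero-mean noise. The $\mathcal O(1/T)$ rate follows with non-i.i.d. data, local steps and partial participation (Theorem 2).

3. **The optimal downlink rate for every smoothness class.** Suppose the weights lie in a box of Euclidean radius $R$, and the $k$th derivative of the gradient is at most of order $k!/\rho_k^k$. In dimension $d\ge\log_2T$, the number of bits per weight that is necessary and sufficient for the $\mathcal O(1/T)$ rate is, to first order,
$$\inf_{k\ge1}\Big[\log_2\frac R{\rho_k}+\frac{\log_2T}{2k}\Big].$$
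Theorem 3 covers all dimensions. The converse (Theorem 4) allows any encoding and any computation by the clients. The expression above is bounded in $T$ exactly when the class is analytic.

Section II reviews earlier work and Section III gives the model. Section IV presents the design and its convergence analysis. Section V establishes the limits, and Section VI concludes. All proofs are in the Appendices.

## II. Related Works

Downlink compression usually relies on information already held by the client. Philippenko and Dieuleveut [4] use a client memory and keep an unquantized model at the server. We adopt the second of these ideas. DoCoFL [5] lets clients download an anchor in advance, and its main convergence theorem assumes uncompressed anchors. Hu, Chen and Larsson [6] use differential coding on two timescales. When the weights themselves are sent, the guarantees of [1] and of the recent work [7] let the distortion vanish with time.

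The closest quantization method is ZipML [8]. It estimates a polynomial of degree $k$ without bias from $k$ independent roundings, at a cost of about $\log_2k$ extra bits. Other functions are approximated by polynomials, so the cost grows with the target accuracy. The idea that imaginary noise can cancel the bias of real noise comes from Stefanski's work on Gaussian measurement error [9]. Complex arguments also appear in zeroth-order optimization [10]. Shared randomness has been used for one-bit estimation [11] and to shape the law of the quantization error [12]. Theorem 1 obtains exact cancellation at all degrees from a fixed number of bits.

Lower bounds for optimization with quantized gradients [13] leave the downlink unconstrained. At the other extreme, Salehkaleybar, Sharifnassab and Golestani [14] study smooth losses with no downlink, using a multi-resolution code. Our general protocol combines this kind of decomposition with randomized multilevel estimation [15], which was applied to uplink compression in [16]. Our converse builds on the van Trees inequality [17] and on the Fisher information bound for quantized Gaussian samples of Barnes, Han and Özgür [18]. The additional step is to bound how much of that information a short downlink message can direct toward the minimizer.

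## III. System Model

Logarithms are to base 2 unless written $\ln$. The norm $\|\cdot\|$ is Euclidean for real and complex vectors, and is the operator norm for multilinear maps. As in [1], the weights are bounded:
$$\mathcal W=[-M,M]^d,\qquad R=M\sqrt d.$$
The projection onto $\mathcal W$ is $\Pi$. There are $N$ clients with losses $F_1,\dots,F_N$. The objective is $F=\frac1N\sum_jF_j$, with minimizer $w^*$ and minimum $F^*$ on $\mathcal W$. Round $t$ has four steps.

1. **Downlink.** The server broadcasts $Bd$ bits to a uniformly random set $\mathcal S_t$ of $K$ clients.
2. **Local computation.** Each selected client processes the message together with its own data.
3. **Uplink.** Each selected client returns a bit string.
4. **Aggregation.** The server updates its model $w_t\in\mathcal W$.

Clients are *stateless*: they retain nothing between rounds. All parties have access to shared randomness that is independent of the data. The limit of $Bd$ bits applies to every message, not only on average.

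For the uplink we use a standard quantizer in the style of [19]. Given $v\in\mathbb R^d$ with $\|v\|\le S$, let $\mathsf U_S(v)$ round each coordinate stochastically to the grid $(S/\sqrt d)\mathbb Z$. Then
$$\mathbb E\,\mathsf U_S(v)=v,\qquad \mathbb E\|\mathsf U_S(v)-v\|^2\le S^2/4.\tag{1}$$
The absolute values of the grid indices sum to at most $2d$. A unary code with sign bits therefore needs at most $4d$ bits.

## IV. Downlink Communication Design

### A. What to Transmit: Real versus Complex Weights

We want the client's computation at $Q(w)$ to have the same mean as at $w$. With real outputs this fails already for quadratic functions, since $\mathbb EQ=w$ and $\mathbb EQ^2=w^2$ force $Q=w$. A nonzero complex error, however, can satisfy $\mathbb E(Q-w)^k=0$ for all $k\ge1$. We therefore let the client decode its bits as complex weights.

### B. How to Transmit: Complex Stochastic Rounding

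Fix an integer $B\ge1$ and put $r=10M2^{-B}$. Each weight $w\in[-M,M]$ is processed independently, with its own shared phase $\vartheta$ uniform on $[0,2\pi)$.

1. **Round.** Divide $[-M,M]$ into $2^{B-1}$ equal cells, and send the index of the cell containing $w$. Let $c$ be its center and $x=(w-c)/r$, so that $|x|\le1/5$.
2. **Draw one bit.** Send $\epsilon\in\{0,1\}$, where
$$\Pr(\epsilon=1\mid\vartheta)=\frac{1-x^2}{1-2x\cos\vartheta+x^2}-\frac12.\tag{2}$$
3. **Decode.** The client sets $Q_B(w)=c+\epsilon\,re^{\mathrm i\vartheta}$.

The first fraction in (2) is the Poisson kernel. It lies in $[2/3,3/2]$, so (2) is a probability. Exactly $B$ bits are sent per weight.

**Theorem 1.** *Let $w\in\mathcal W$ and $\delta=12R2^{-B}$. Then $\|Q_B(w)-w\|\le\delta$ always. If $\Phi$ is a vector-valued holomorphic map on the open ball of radius $\rho>\delta$ about $w$ in $\mathbb C^d$, then*
$$\mathbb E\,\Phi(Q_B(w))=\Phi(w).$$
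*If also $\|\Phi\|\le H$ on that ball, then $\|\Phi(Q_B(w))-\Phi(w)\|\le2H\delta/\rho$.*

The client can avoid complex evaluations, and the shared randomness can be replaced by a short seed.

**Proposition 1.** *Let $\Phi$ be as in Theorem 1, with $\|\Phi\|\le H$.*

*(a) If $\rho>8\delta$, the client can compute an unbiased estimate of $\Phi(w)$ with norm at most $3H$ by evaluating $\Phi$ only at real points, twice on average.*

*(b) If $\rho\ge2\delta$, then for any $k\ge1$ the shared phases can be replaced by a transmitted seed of $k\lceil\log(d+2k)\rceil$ bits, with bias at most $2^{-k}H$.*

### C. Convergence Analysis for FedAvg with Constant-Rate Links

In round $t=0,1,\dots$, client $j\in\mathcal S_t$ runs $E$ steps of SGD from the decoded model:
$$z_0=Q_B(w_t),\qquad z_{\tau+1}=z_\tau-\eta_t\nabla F_j(z_\tau,\xi^j_\tau).$$
Here the $\xi^j_\tau$ are independent mini-batches. Write $\Phi_j(z_0)=z_E-z_0$. The client uploads the quantized real part of this differential, and the server sets
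$$w_{t+1}=\Pi\Big(w_t+\frac1K\sum_{j\in\mathcal S_t}\mathsf U_{\eta_tEH}\big(\operatorname{Re}\Phi_j(Q_B(w_t))\big)\Big).\tag{3}$$

**Assumption 1.** Each $F_j$ has an $L$-Lipschitz gradient, and the mini-batch gradients are unbiased. The function $F$ is $\mu$-strongly convex and $\nabla F(w^*)=0$.

**Assumption 2.** Every mini-batch gradient extends holomorphically to $\{z\in\mathbb C^d:\operatorname{dist}(z,\mathcal W)<\rho\}$ and has norm at most $H$ there.

By compactness, Assumption 2 holds for some $\rho$ and $H$ whenever the data set is finite and the loss is real-analytic in the weights. This includes softmax regression and networks with sigmoid, tanh or GELU activations. It excludes ReLU networks.

**Theorem 2.** *Let Assumption 2 hold, and fix any positive integer $B>\log(24R/\rho)$.*

*(a) If $\eta_tEH\le\rho/2$, the average in (3) equals the full-precision FedAvg update $\frac1K\sum_{j\in\mathcal S_t}\Phi_j(w_t)$ plus a vector $\zeta_t$. Conditionally on $w_t$, $\mathcal S_t$ and the mini-batches,*
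$$\mathbb E\zeta_t=0,\qquad\mathbb E\|\zeta_t\|^2\le(\eta_tEH)^2\Big[\frac1{4K}+\Big(\frac{48R}{2^B\rho}\Big)^2\Big].$$

*(b) Let Assumption 1 also hold. Put $\kappa=L/\mu$, $\gamma=\max\{4\kappa,8H/(\mu\rho)\}$ and $\eta_t=4/(\mu E(t+\gamma))$. Then, for every $T$,*
$$\mathbb EF(w_T)-F^*\le\frac{8\kappa H^2D}{3\mu(T+\gamma)}+\frac{LD_0}{2(T+\gamma)^2},$$
*where*
$$D=\frac5{4K}+\Big(\frac{48R}{2^B\rho}\Big)^2,\qquad D_0=\max\Big\{\frac{8\kappa^2H^2}{\mu^2},\ \gamma^2\|w_0-w^*\|^2\Big\}.$$

The scheme uses $B$ downlink bits and four uplink bits per weight in every round. Part (a) requires no convexity. The bit-width depends on the problem only through $R/\rho$.

As an example, consider $\ell_2$-regularized logistic regression with feature norms at most $X$. The sigmoid has modulus at most one on the strip $|\operatorname{Im}z|<\pi/2$, so $\rho=\pi/(2X)$ is admissible. Any positive integer $B\ge\log(RX)+4$ then works for all $T$.

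## V. Limits of Downlink Communication

### A. Loss Classes and Protocols

A *profile* is a sequence $R=\rho_1\ge\rho_2\ge\dots\ge0$ such that $(\rho_k^{-k})_{k\ge0}$ is log-convex. The term with $k=0$ is $1$, and infinite terms are allowed. Fix $G\ge5\mu R$. The class $\mathcal F$ consists of the $\mu$-strongly convex functions $f$ on $\mathcal W$ such that
$$\|\nabla f\|\le G,\qquad f\in C^{k+1}\ \text{ and }\ \|\nabla^{k+1}f\|\le\frac{G\,k!}{\rho_k^k}\quad\text{whenever }\rho_k>0.$$
These are the classes of finite smoothness and the Denjoy–Carleman classes. We call $\mathcal F$ *analytic* if $\rho_\infty=\inf_k\rho_k>0$.

To model a large pool of devices, a *population* is any probability distribution on $\mathcal F$. Each selected client holds an independent draw $f$, and $F=\mathbb Ef$. Protocols are otherwise unrestricted:

- A downlink message is any function of earlier replies and of randomness.
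- A reply is any function of the client's entire loss $f$, its message, the round number and randomness.
- After $T$ rounds the server outputs some $\hat w\in\mathcal W$.

Fix $K\ge1$, an uplink budget of $u\ge4$ bits per weight, and a constant $A\ge101$. Let $B^*(T,d)$ be the least integer $B\ge0$ for which some protocol guarantees, for every population,
$$\mathbb EF(\hat w)-F^*\le\frac{AG^2}{\mu T}.\tag{4}$$

### B. The Required Quantization Level

For $\tau\ge1$ define
$$\beta(\tau)=\inf_{k\ge1}\Big[\log\frac R{\rho_k}+\frac{\log\tau}{2k}\Big],$$
and let
$$\beta_\pm(T,d)=\sup_{1\le\tau\le T}\Big[\beta(\tau)-\frac{\log\tau}d\pm4\log\big(2+\beta(\tau)\big)\Big].$$

**Theorem 3.** *For every profile, every $d\ge1$ and every $T\ge2$,*
$$\beta_-(T,d)-C\ \le\ B^*(T,d)\ \le\ \min\{\beta_+(T,d)+16,\ \beta(T)+7\},$$
*where $C$ depends only on $K$, $u$, $A$ and $G/(\mu R)$. In particular, if $d\ge\log T$, then*
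$$B^*(T,d)=\beta(T)+\mathcal O\big(\log(2+\beta(T))\big).$$

The table evaluates these bounds. Here $d_T=\min\{d,\log T\}$, and $o(1)$ refers to $d_T\to\infty$. In the two middle rows, taking $k$ of order $\log\tau$ attains $\beta(\tau)$ up to a constant.

| Class | Profile | $B^*(T,d)$ |
|---|---|---|
| $C^{m+1}$ | $\rho_k=R$ for $k\le m$, then $0$ | $(\frac1{2m}-\frac1d)_+\log T+\mathcal O(\log\log T)$ |
| Gevrey of order $1+\lambda$ | $\rho_k=Rk^{-\lambda}$ | $(\lambda+o(1))\log d_T$ |
| Denjoy's quasi-analytic class | $\rho_k=R/(1+\ln k)$ | $(1+o(1))\log\log d_T$ |
| Analytic | $\rho_\infty>0$ | at most $\log(R/\rho_\infty)+7$ |

The smoothness assumed in [1] is the case $m=1$. For that class and $d\ge3$, logarithmic growth cannot be avoided. The third row shows that even quasi-analyticity, under which a loss is determined by its derivatives at one point, does not give a constant rate.

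### C. A Converse for Arbitrary Protocols

The lower bound in Theorem 3 comes from a bound that holds for any uplink budget.

**Theorem 4.** *Consider any protocol that contacts $n$ clients in total, sends each of them $Bd$ bits, and receives $U$ bits from each. For any $\ell\ge1$, put*
$$s=\frac{2^{-B}e^{-\ell/d}}{20\sqrt\ell},\qquad\sigma^2=\min\Big\{1,\frac{de^\ell}{6nU}\Big\}.$$
*There is a population on $\mathcal F$ for which*
$$\mathbb EF(\hat w)-F^*\ge\frac{c\,\mu R^2\sigma^2}{\ln(e/s)}\ \inf_{k\ge1}\Big(\frac{s\sqrt k\,R}{17\rho_k}\Big)^{2k},\tag{5}$$
*where $c>0$ is an absolute constant.*

**Corollary 1.** *Exactly one of the following holds.*

*(a) The class is analytic, and one fixed $B$ achieves (4) for all $T\ge2$ and all $d$.*

*(b) The class is not analytic. Then for any fixed $B$ and $p,\alpha>0$, all sufficiently large $T$ and all $d\ge\log T$, every protocol using at most $dT^p$ uplink bits in total has worst-case excess loss at least $\mu R^2T^{-\alpha}$.*

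For a non-analytic class, polynomially many clients and polynomially long uploads thus cannot compensate for a constant-rate downlink.

## VI. Conclusions

The logarithmic downlink precision of [1] can be replaced by a constant, uniformly in the dimension, exactly when the loss class is analytic. For analytic losses, a scalar quantizer with one complex-valued bit makes each round of FedAvg unbiased. For the other classes, Theorem 3 gives the required growth.

Some limitations remain. The two sides of Theorem 3 differ by an additive logarithmic term, and its general protocol uses high-order derivatives. The converse concerns fixed-length messages and unboundedly large populations. Finally, the radius $\rho$ of a deep network may be small, and no experiments are reported here.

## Appendix A: Proofs of Theorem 1 and Proposition 1

### A. Proof of Theorem 1

The Poisson kernel equals $\sum_{l\in\mathbb Z}x^{|l|}e^{\mathrm il\vartheta}$. For one coordinate and any $k\ge1$, it follows that
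$$\mathbb E(Q_B(w)-c)^k=r^k\,\mathbb E\Big[e^{\mathrm ik\vartheta}\Big(\sum_lx^{|l|}e^{\mathrm il\vartheta}-\frac12\Big)\Big]=r^kx^k=(w-c)^k.\tag{6}$$
The coordinates are independent, so $\mathbb E\,\Phi(Q_B(w))=\Phi(w)$ for every polynomial $\Phi$ on $\mathbb C^d$.

Both $w$ and $Q_B(w)$ lie in the closed polydisc with center $c$ and radius $r$. Every point of this polydisc is within $\frac65r\sqrt d=\delta$ of $w$. The Taylor series of $\Phi$ at $c$ therefore converges uniformly on it, and the identity extends to $\Phi$.

The last claim is the Schwarz lemma, applied to $\Phi-\Phi(w)$ on the complex line through $w$ and $Q_B(w)$. ∎

### B. Proof of Proposition 1

(a) Write $Q_B(w)=x+\mathrm iy$ with $x,y\in\mathbb R^d$, and put $g(\zeta)=\Phi(x+\zeta y)$. This function is holomorphic and bounded by $H$ near the disc $|\zeta|\le7$. Choose distinct nodes $t_0,t_1,\ldots\in[-1,1]$.

By Cauchy's formula, a divided difference of $g$ at $k+1$ points of the closed unit disc has norm at most $7H/6^{k+1}$. Hence the remainder in Newton's formula tends to zero, and
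$$g(\mathrm i)=\sum_{k\ge0}a_k,\qquad a_k=g[t_0,\dots,t_k]\prod_{l<k}(\mathrm i-t_l),\qquad\|a_k\|\le\frac{7H}6\Big(\frac{\sqrt2}6\Big)^k.$$
Draw $J$ with $\Pr(J\ge k)=2^{-k}$ and return $\sum_{k\le J}2^ka_k$. This estimate has conditional mean $\Phi(Q_B(w))$ and norm at most $3H$. It uses $J+1$ real evaluations, and $\mathbb E(J+1)=2$.

(b) Let $q=2^{\lceil\log(d+2k)\rceil}$. The seed specifies a random polynomial of degree less than $k$ over $\mathbb F_q$. Its values give $d$ phases that are $k$-wise independent and uniform on the multiples of $2\pi/q$. Replace (2) by
$$\frac12+\sum_{0<|l|\le k}x^{|l|}e^{\mathrm il\vartheta},$$
which lies in $[0,1]$.

Since $q>2k$, identity (6) holds for exponents up to $k$. All polynomials of total degree at most $k$ thus keep their means. By Cauchy's estimate, the homogeneous Taylor term of $\Phi$ at $w$ of degree $l$ has norm at most $H(\delta/\rho)^l\le2^{-l}H$ at the decoded point. Summing over $l>k$ gives the claim. ∎

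## Appendix B: Proof of Theorem 2

Write $\alpha=\eta_tE$ and $\Delta_t=\mathbb E\|w_t-w^*\|^2$.

(a) Fix $w_t$, $\mathcal S_t$ and the mini-batches. A local run started at distance less than $\rho/2$ from $w_t$ moves by at most $\alpha H\le\rho/2$. It therefore stays in the domain of Assumption 2. So $\Phi_j$ is holomorphic and bounded by $\alpha H$ on the ball of radius $\rho/2$ about $w_t$.

The choice of $B$ gives $\delta<\rho/2$. By Theorem 1, $\operatorname{Re}\Phi_j(Q_B(w_t))$ has mean $\Phi_j(w_t)$ and lies within $4\alpha H\delta/\rho$ of it. The uplink errors are conditionally independent and centered. By (1), they add at most $\alpha^2H^2/(4K)$ to the second moment. This proves (a).

(b) The step size satisfies $\alpha\le1/L$ and $\alpha H\le\rho/2$. Condition on $w_t$, and let $v$ be the full-precision update. After $\tau$ steps a local iterate is within $\tau\eta_tH$ of $w_t$. Hence
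$$\mathbb Ev=-\alpha(\nabla F(w_t)+e),\qquad\|e\|\le L\alpha H/2.$$
The vector $v$ averages $K$ updates of norm at most $\alpha H$, from clients sampled without replacement and with independent mini-batches. Its variance is thus at most $\alpha^2H^2/K$.

A gradient step of length $\alpha\le1/L$ contracts the distance to $w^*$ by the factor $1-\alpha\mu$. Using (a), the nonexpansiveness of $\Pi$ and the convexity of the square, we obtain
$$\begin{aligned}\Delta_{t+1}&\le\mathbb E\big((1-\alpha\mu)\|w_t-w^*\|+\alpha\|e\|\big)^2+\alpha^2H^2D\\&\le(1-\alpha\mu)\Delta_t+\frac{\alpha^3L^2H^2}{4\mu}+\alpha^2H^2D.\end{aligned}$$
With $y=t+\gamma\ge4$ and $D_1=16H^2D/(3\mu^2)$, this implies
$$\Delta_{t+1}\le\Big(1-\frac4y\Big)\Delta_t+\frac{3D_1}{y^2}+\frac{2D_0}{y^3}.$$
We claim that $\Delta_t\le D_1/y+D_0/y^2$. This holds at $t=0$. If it holds at $t$, then
$$\Delta_{t+1}\le D_1\Big(\frac1y-\frac1{y^2}\Big)+D_0\Big(\frac1{y^2}-\frac2{y^3}\Big)\le\frac{D_1}{y+1}+\frac{D_0}{(y+1)^2}.$$
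Finally, $\mathbb EF(w_T)-F^*\le L\Delta_T/2$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

### A. Notations

Let $\bar k=\lceil\log T\rceil$. For integers $b\ge1$ put
$$\delta_b=32R2^{-b},\qquad h_b=\min_{0\le k\le\bar k}(\delta_b/\rho_k)^k,\qquad\tau_b=h_b^{-2},$$
and let $k_b$ be a minimizer. Halving $\delta_b$ multiplies the $k$th term by $2^{-k}$. Hence $h_b$ is nonincreasing and $k_b$ is nondecreasing.

For $1\le k\le\bar k$, the definition gives $\log(R/\rho_k)+(\log\tau_b)/(2k)\ge b-5$. When $\tau_b\le T$, allowing $k>\bar k$ lowers the infimum of the left side by at most $1/2$. Thus
$$b\le\beta(\tau_b)+6\qquad\text{whenever }\tau_b\le T.\tag{7}$$
Let $b^*$ be the least $b$ with $\tau_b>T$. Since $\tau_1=1$, we may apply (7) to $b^*-1$ and get $b^*\le\beta(T)+7$.

Given $w$, let $c_b$ be the center of its cell under $Q_b$. These cells are nested. Let $\mathcal T_b$ be the Taylor polynomial of $\nabla f$ at $c_b$ of degree less than $k_b$, with $\mathcal T_b=0$ if $k_b=0$.

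### B. Lemma

**Lemma 1.** *If $z\in\mathbb C^d$ and $\|z-c_b\|\le10R2^{-b}$, then $\|\mathcal T_b(z)\|\le2G$. For $b\ge2$, also $\|\mathcal T_b(z)-\mathcal T_{b-1}(z)\|\le3Gh_{b-1}$.*

*Proof.* Split $z-c_b$ into real and imaginary parts. A real $l$-linear map of norm one, evaluated at $l$ copies of $z-c_b$, then has norm at most $(\sqrt2\|z-c_b\|)^l\le(\delta_b/2)^l$. By log-convexity, $(\delta_b/\rho_l)^l\le1$ for $l\le k_b$. So the term of degree $l$ in $\mathcal T_b(z)$ has norm at most $2^{-l}G$, which gives the first bound.

For the second, put $k=k_{b-1}$. The difference is the Taylor polynomial of $\nabla f-\mathcal T_{b-1}$ at $c_b$ of degree less than $k_b$. For $l<k$, Taylor's theorem bounds its $l$th coefficient by
$$G\binom kl\frac{\|c_b-c_{b-1}\|^{k-l}}{\rho_k^k}.$$
Since $\|c_b-c_{b-1}\|\le\delta_b/2$, these terms contribute at most $G(\delta_b/\rho_k)^k\le Gh_{b-1}$.

For $k\le l<k_b$, the coefficients are those of $\nabla f$. Log-convexity gives $(\delta_b/\rho_l)^l\le h_{b-1}$, so these terms contribute at most $2Gh_{b-1}$. ∎

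### C. Proof of the Upper Bound

Take $B=\min\{b^*,\lceil\beta_+(T,d)\rceil+15\}$. If $B<b\le b^*$, then $\tau_{b-1}\le T$, and (7) gives $b\le\beta(\tau_{b-1})+7$. Consequently
$$B\ge b-\frac{\log\tau_{b-1}}d+4\log b,\qquad\text{so}\qquad h_{b-1}^2\,2^{(b-B)d}\le b^{-4}.\tag{8}$$
Set $\mathcal D_B=\mathcal T_B$ and $S_B=2G$. For $B<b\le b^*$, set $\mathcal D_b=\mathcal T_b-\mathcal T_{b-1}$ and $S_b=3Gh_{b-1}$. One client per round is used to estimate $\nabla F(w)$, as follows.

1. Shared randomness selects a level $b\in\{B,\dots,b^*\}$ with probability $p_b\ge\frac12(b-B+1)^{-2}$. It also selects a uniform string of $(b-B)d$ bits.
2. The server computes the $bd$-bit description of $Q_b(w)$ and sends its first $Bd$ bits.
3. The client appends the shared string and decodes the cells and a point $z$. It returns $\mathsf U_{S_b}(\operatorname{Re}\mathcal D_b(z))$, which Lemma 1 permits.
4. If the shared string equals the unsent bits, the server multiplies the reply by $2^{(b-B)d}/p_b$. Otherwise it uses zero.

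Call the result $\hat g$. Given $b$, a match has probability $2^{-(b-B)d}$ and is independent of $Q_b(w)$. Theorem 1 therefore gives
$$\mathbb E[\hat g\mid f]=\sum_b\mathcal D_b(w)=\mathcal T_{b^*}(w).$$
By Taylor's theorem, $\|\mathbb E\hat g-\nabla F(w)\|\le Gh_{b^*}\le G/\sqrt T$. By (1) and (8),
$$\mathbb E\|\hat g\|^2\le\frac54\sum_b\frac{S_b^2\,2^{(b-B)d}}{p_b}\le\frac54\Big(8+18\sum_{j\ge2}j^{-2}\Big)G^2\le25G^2.$$

The server runs $w_{t+1}=\Pi(w_t-\eta_t\hat g_t)$ for $t=1,\dots,T$, with $\eta_t=4/(\mu(t+1))$. The bias $e$ satisfies $|\langle e,w-w^*\rangle|\le\frac\mu4\|w-w^*\|^2+\|e\|^2/\mu$. With $\Delta_t=\mathbb E\|w_t-w^*\|^2$, strong convexity then yields
$$\mathbb EF(w_t)-F^*\le\frac{\mu(t-1)}8\Delta_t-\frac{\mu(t+1)}8\Delta_{t+1}+\frac{50G^2}{\mu(t+1)}+\frac{G^2}{\mu T}.$$
Multiply by $t$ and sum, as in [20]. The first two terms telescope. The output $\hat w=\sum_ttw_t/\sum_tt$ thus has excess loss at most $101G^2/(\mu T)$. ∎

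### D. Proof of the Lower Bound

We use Theorem 4, which is proved independently in Appendix D. Suppose $B$ achieves (4). Fix $\tau\in[1,T]$, and put $y=\log\tau$ and $B'=B+y/d$. It suffices to show that
$$B'\ge\beta(\tau)-\log(2+\beta(\tau))-C.\tag{9}$$
Since $\beta(\tau)\le y/2$, we may assume $y\ge2$ and $B'\le y$.

Apply Theorem 4 with $n=KT$, $U=ud$ and $\ell=\ln\tau\le y$. Then $\sigma^2=\tau/(6KuT)$, $s\ge2^{-B'}/(20\sqrt y)$ and $\ln(e/s)\le5y$. Comparing (4) with (5), we find an integer $k\ge1$ with
$$\Big(\frac{2^{-B'}R}{340\rho_k}\sqrt{\frac ky}\Big)^{2k}\le\frac{C_1y}\tau,$$
where $C_1\ge1$ depends only on $K$, $u$, $A$ and $G/(\mu R)$. Put $x=y/(2k)$ and $b=\log(R/\rho_k)+x$. Taking logarithms gives
$$B'\ge b-\frac12\log(2x)-\frac{\log(2C_1kx)}{2k}-9\ge b-\log(2+x)-C.$$
Now $b\ge x$ and $b\ge\beta(\tau)$, and $b-\log(2+b)$ is increasing on $[0,\infty)$. This proves (9). ∎

### E. Proof of Corollary 1

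For an analytic class, $\beta(T)\le\log(R/\rho_\infty)$, so (a) follows from Theorem 3.

Otherwise $\rho_k\to0$. Take $T\ge6$ and $\ell=(p+1)\ln T$ in Theorem 4. Then $\sigma=1$ and $s/17\ge c_1/\sqrt\ell$, where $c_1\in(0,1)$ depends only on $B$ and $p$.

Fix any $\Gamma>0$, and choose $k_0$ such that $c_1R/\rho_k\ge\Gamma$ for $k\ge k_0$. For these $k$, the term in the infimum in (5) is at least $(\Gamma^2k/\ell)^k\ge e^{-\ell/(e\Gamma^2)}$. For $k<k_0$ it is at least $(c_1^2/\ell)^{k_0}$. Since $\Gamma$ is arbitrary, the right side of (5) is at least $\mu R^2T^{-o(1)}$. ∎

## Appendix D: Proof of Theorem 4

### A. Notations

Rescale so that $R=\mu=1$. Then $M=d^{-1/2}$ and $G\ge5$. Put $\Lambda=\ln(e/s)$. The hard losses are a quadratic plus a small Gaussian random field that decorrelates at distance $s$.

**The field.** Let $\omega$ be $q^{-1/2}$ times a sum of $q$ independent uniform vectors in $\{\pm1\}^d$, and let $p_\omega$ be its probability mass function. Define the finite-dimensional feature map and its transposed Jacobian by
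$$\varphi(x)=\big(\sqrt{p_\omega}\cos\langle\omega,x\rangle,\ \sqrt{p_\omega}\sin\langle\omega,x\rangle\big)_\omega\in\mathbb R^J,\qquad P(x)=\nabla\varphi(x)\in\mathbb R^{d\times J}.$$
Then $\langle\varphi(x),\varphi(x')\rangle=\prod_j\cos^q(v_j/\sqrt q)$, where $v=x-x'$. Also $P(x)P(x)^\top=\mathbb E\,\omega\omega^\top=I_d$.

As $q\to\infty$, this kernel converges to $e^{-\sum_jv_j^2/2}$ locally uniformly on $\mathbb C^d$, so its derivatives converge too. Hence $P(x)P(x')^\top$ tends to $(I-vv^\top)e^{-\|v\|^2/2}$ uniformly on bounded real sets. The limit has norm at most $1.9e^{-\|v\|^2/4}$. Fix $q$ so large that
$$\|P(x)P(x')^\top\|\le\min\{1,\ 2e^{-\|x-x'\|^2/4}\}\qquad\text{for }\|x\|,\|x'\|\le1/s.\tag{10}$$

For $X\in\mathbb R^J$, let $\psi_X=\langle X,\varphi\rangle$. With the convention $0^0=1$, define the seminorm
$$\mathsf N(X)=\sup_{k\ge0}\ \sup_{\|x\|\le1/s}\frac{\|\nabla^{k+1}\psi_X(x)\|}{(6\sqrt k)^k}.$$
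With $C_0$ from Lemma 2 below, set
$$\nu=2000C_0\sqrt{d\Lambda},\qquad h=\frac1{10}\inf_{k\ge1}k!\Big(\frac s{6\sqrt k\,\rho_k}\Big)^k,\qquad g_X(w)=\frac{hs}\nu\,\psi_X(w/s).$$
We have $0<h\le1/10$. If $\mathsf N(X)\le\nu$, then on $\mathcal W$,
$$\|\nabla g_X\|\le\frac1{10},\qquad\|\nabla^{k+1}g_X\|\le\frac{k!}{10\rho_k^k}\quad(k\ge1).\tag{11}$$

**The population.** Draw $a$ uniformly from $[-M/2,M/2]^d$ and, independently, $\Theta\sim\mathcal N(0,\sigma^2I_J)$. Given $(a,\Theta)$, client $t\in\{1,\dots,n\}$ draws two independent objects. One is a vertex $V_t\in\{\pm M\}^d$ with independent coordinates and mean $a$. The other is $X_t=\Theta+Z_t$, where $Z_t\sim\mathcal N(0,I_J)$. Its loss is
$$f_t(w)=\|w-V_t\|^2+g_{X_t}(w)\,\mathbf 1\{\mathsf N(X_t)\le\nu\}.$$
By (11), $f_t\in\mathcal F$. Up to an additive constant,
$$F(w)=\|w-a\|^2+g_{\bar\Theta}(w),\qquad\bar\Theta=\mathbb E\big[X_t\mathbf 1\{\mathsf N(X_t)\le\nu\}\mid\Theta\big].$$
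By convexity, $\mathsf N(\bar\Theta)\le\nu$. Finally, write
$$P_a=P(a/s),\qquad\theta=P_a\Theta,\qquad\theta^*=\frac{2\nu}h(a-w^*),\qquad\hat\theta=\frac{2\nu}h(a-\hat w).$$
Given $a$, the vector $\theta$ has law $\mathcal N(0,\sigma^2I_d)$.

### B. Lemmas

**Lemma 2 (Size of the field).** *There is an absolute constant $C_0\ge1$ such that $\mathbb E\,\mathsf N(Z)^2\le C_0^2d\Lambda$ for $Z\sim\mathcal N(0,I_J)$.*

**Lemma 3 (The minimizer reveals $\theta$).** $\mathbb E\|\theta^*-\theta\|^2\le\sigma^2d/25$.

**Lemma 4 (The replies do not reveal $\theta$).** $\mathbb E\|\hat\theta-\theta\|^2\ge\sigma^2d/2$.

### C. Proof of Theorem 4

Lemmas 3 and 4 and the triangle inequality in $L^2$ give $\mathbb E\|\hat\theta-\theta^*\|^2\ge\sigma^2d/4$. By strong convexity,
$$\mathbb E[F(\hat w)-F^*]\ge\frac12\Big(\frac h{2\nu}\Big)^2\frac{\sigma^2d}4=\frac{\sigma^2h^2}{32(2000C_0)^2\Lambda}.$$
Some value of $(a,\Theta)$ attains at least this average. Since $k!\ge(k/e)^k$ and $6e<17$, this proves (5). ∎

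### D. Deferred Proofs of Lemmas

**Proof of Lemma 2.** Fix $j\ge1$. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal, by Banach's theorem [21]. It therefore suffices to bound the Gaussian process
$$Y(x,v)=\nabla^j\psi_Z(x)[v,\dots,v],\qquad\|x\|\le1/s,\quad\|v\|=1.$$
Its increments satisfy
$$\mathbb E|Y(x,v)-Y(x',v')|^2=\mathbb E_\omega\big|\langle\omega,v\rangle^je^{\mathrm i\langle\omega,x\rangle}-\langle\omega,v'\rangle^je^{\mathrm i\langle\omega,x'\rangle}\big|^2.$$
Khintchine's inequality gives $\|\langle\omega,v\rangle\|_{L^{2m}}\le\sqrt m\,\|v\|$ for integers $m\ge1$. Put $\chi_j=(j+1)^{j/2+1}$. By Hölder's inequality, $Y$ has standard deviation at most $\chi_j$, and its increments have standard deviation at most $\chi_j(\|v-v'\|+\|x-x'\|)$.

In this metric, the index set is covered by $(6/(s\varepsilon))^{2d}$ balls of radius $\chi_j\varepsilon$, for $0<\varepsilon\le2$. Dudley's entropy bound and Gaussian concentration [22] give
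$$\big\|\sup|Y|\big\|_{L^2}\le C'\chi_j\Big(1+\int_0^2\sqrt{2d\ln\frac6{s\varepsilon}}\,d\varepsilon\Big)\le C''\chi_j\sqrt{d\Lambda},$$
with absolute constants. Bound the supremum over $k$ in $\mathsf N$ by a sum. The ratios $\chi_{k+1}/(6\sqrt k)^k\le e(k+2)^{3/2}6^{-k}$ are summable, which proves the lemma. ∎

**Proof of Lemma 3.** We control the effects of truncation, curvature and the boundary of $\mathcal W$.

*Truncation.* Fix $a$, write $X=X_1$, and put $\bar\theta=P_a\bar\Theta$. Then $\theta-\bar\theta=\mathbb E[\phi(X)\mid\Theta]$, where $\phi(X)=P_aX\,\mathbf 1\{\mathsf N(X)>\nu\}$. We have $\mathbb E\|P_aX\|^4\le12d^2$. Lemma 2 and Markov's inequality give $\Pr(\mathsf N(X)>\nu)\le2/2000^2$. By Cauchy–Schwarz, $\mathbb E\|\phi(X)\|^2\le d/400$.

The function $\phi$ is odd, so it has mean zero. The coordinate pairs of $(X,\Theta)$ are independent and Gaussian, with correlation $\varrho\le\sigma$. Conditioning on $\Theta$ multiplies Hermite coefficients of degree $m$ by $\varrho^m$. It therefore shrinks the $L^2$ norm of a mean-zero function by at least the factor $\varrho$ (Gebelein's inequality). Thus
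$$\|\theta-\bar\theta\|_{L^2}\le0.05\,\sigma\sqrt d,\qquad\|\bar\theta\|_{L^2}\le1.05\,\sigma\sqrt d.$$

*Curvature.* Write $g=g_{\bar\Theta}$, so that $\nabla g(a)=h\bar\theta/\nu$. The optimality condition is $w^*=\Pi(a-\frac12\nabla g(w^*))$. Hence $\|w^*-a\|\le\frac12\|\nabla g(w^*)\|$. Together with $\|\nabla^2g\|\le1/10$, this gives
$$\|\nabla g(w^*)-\nabla g(a)\|\le0.1\,\|\nabla g(a)\|.$$

*Boundary.* Let $w^\circ=a-h\theta/(2\nu)$ and $t_0=\nu M/h\ge2000$. Since $|a_j|\le M/2$, coordinate $j$ of $\frac{2\nu}h(\Pi w^\circ-w^\circ)$ has absolute value at most $(|\theta_j|-t_0)_+\le\theta_j^2/(4t_0)$. This vector therefore has $L^2$ norm at most $0.001\,\sigma\sqrt d$.

The nonexpansiveness of $\Pi$ now gives
$$\|\theta^*-\theta\|\le0.1\|\bar\theta\|+\|\bar\theta-\theta\|+\frac{2\nu}h\|\Pi w^\circ-w^\circ\|.$$
The right side has $L^2$ norm less than $0.2\,\sigma\sqrt d$. ∎

**Proof of Lemma 4.** Generate each $V_t$ by comparing the coordinates of $a$ with independent uniform variables. Fix these variables and all randomness of the protocol. It is enough to prove the bound for each such choice.

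Let $m_t$ be the pair consisting of the downlink message and $V_t$. It takes at most $2^{(B+1)d}$ values and is determined by $a$ and the earlier replies. The reply has the form $Y_t=y_t(m_t,X_t)$.

*Step 1: the score.* Put $q_{t,m}(y\mid\Theta)=\Pr(y_t(m,\Theta+Z)=y)$. As a function of $\Theta$, this is either identically zero, in which case we discard $y$, or smooth and positive with bounded gradient. In the second case,
$$v_{t,m,y}:=\nabla_\Theta\ln q_{t,m}(y\mid\Theta)=\mathbb E[Z\mid y_t(m,\Theta+Z)=y].$$
Abbreviate these quantities to $v_y$ and $q_y$. Jensen's inequality gives
$$e^{\|v_y\|^2}\le\mathbb E[e^{\langle v_y,Z\rangle}\mid y]\le\frac{e^{\|v_y\|^2/2}}{q_y}.$$
Consequently,
$$\sum_yq_y\|v_y\|^2\le2\sum_yq_y\ln\frac1{q_y}\le2U.\tag{12}$$
The likelihood of the replies given $(a,\Theta)$ is $\prod_tq_{t,m_t}(Y_t\mid\Theta)$. Its score is $S=\sum_tv_{t,m_t,Y_t}$. Conditionally on $(a,\Theta)$, this is a sum of martingale differences.

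*Step 2: the part of the score that concerns $\theta$.* Fix $t$ and $\Theta$. Define
$$\pi_m(a)=\Pr(m_t=m\mid a,\Theta),\qquad\Sigma_m=\mathbb E_a\big[\pi_m(a)P_a^\top P_a\big].$$
Given $(m_t,\Theta)$, the reply is independent of $a$. By (12),
$$\mathbb E\big[\|P_av_{t,m_t,Y_t}\|^2\mid\Theta\big]=\sum_{m,y}q_{t,m}(y\mid\Theta)\,v_{t,m,y}^\top\Sigma_mv_{t,m,y}\le2U\sum_m\|\Sigma_m\|.$$

We have $\Sigma_m=\mathcal A^*\mathcal A$, where $\mathcal A$ maps $v$ to the function $a\mapsto P_av$ in the $L^2$ space weighted by $\pi_m$. The operator $\mathcal A\mathcal A^*$ has the same norm, and its kernel is $P_aP_{a'}^\top$. Schur's test gives
$$\|\Sigma_m\|\le\sup_a\ \mathbb E_{a'}\big[\pi_m(a')\,\|P_aP_{a'}^\top\|\big].$$

Let $r_0=2s\sqrt\ell$. A ball of radius $r_0$ has volume at most $(2\pi e/d)^{d/2}r_0^d$, and $a'$ has density $d^{d/2}$ on its support. Therefore $\Pr(\|a'-a\|\le r_0)\le(5r_0)^d$. Outside this ball, (10) bounds the kernel by $2e^{-\ell}$. It follows that
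$$\|\Sigma_m\|\le(5r_0)^d+2e^{-\ell}\,\mathbb E_{a'}\pi_m(a').$$
Since $\sum_m\pi_m=1$, the definition of $s$ gives
$$\sum_m\|\Sigma_m\|\le(10\cdot2^Br_0)^d+2e^{-\ell}=3e^{-\ell}.$$
Summing the orthogonal martingale differences, we conclude that
$$\mathbb E\|P_aS\|^2\le6nUe^{-\ell}\le d/\sigma^2.\tag{13}$$

*Step 3: the van Trees argument.* The estimate $\hat\theta$ is a bounded function of $a$ and the replies, which take finitely many values. Gaussian integration by parts in $\Theta$ gives
$$\sigma^{-2}\,\mathbb E\langle\hat\theta,\theta\rangle=\mathbb E\langle\hat\theta,P_aS\rangle.$$
Also $\mathbb E[S\mid a,\Theta]=0$. Hence
$$\mathbb E\big\langle\theta-\hat\theta,\ \sigma^{-2}\theta-P_aS\big\rangle=d.$$
Cauchy–Schwarz and (13) finally yield
$$\mathbb E\|\theta-\hat\theta\|^2\ge\frac{d^2}{d/\sigma^2+\mathbb E\|P_aS\|^2}\ge\frac{\sigma^2d}2.\qquad∎$$

## References

[1] S. Zheng, C. Shen and X. Chen, "Design and analysis of uplink and downlink communications for federated learning," arXiv:2012.04057, 2020.

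[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] X. Li, K. Huang, W. Yang, S. Wang and Z. Zhang, "On the convergence of FedAvg on non-IID data," *ICLR*, 2020. The induction in Appendix B follows the method of this paper and of [1].

[4] C. Philippenko and A. Dieuleveut, "Preserved central model for faster bidirectional compression in distributed settings," arXiv:2102.12528, 2021.

[5] R. Dorfman, S. Vargaftik, Y. Ben-Itzhak and K. Y. Levy, "DoCoFL: Downlink compression for cross-device federated learning," arXiv:2302.00543, 2023.

[6] C.-H. Hu, Z. Chen and E. G. Larsson, "Mixed-timescale differential coding for downlink model broadcast in wireless federated learning," arXiv:2607.13119, 2026.

[7] Z. Qin, Z. Jin, J. Huang, M. Xiao and X. Chen, "Rateless coding for efficient model broadcast in federated learning," arXiv:2611.15499, 2026.

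[8] H. Zhang, J. Li, K. Kara, D. Alistarh, J. Liu and C. Zhang, "The ZipML framework for training models with end-to-end low precision," arXiv:1611.05402, 2016.

[9] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Statist. Theory Methods*, vol. 18, 1989.

[10] W. Jongeneel, "Imaginary zeroth-order optimization," arXiv:2112.07488, 2021.

[11] R. Ben-Basat, M. Mitzenmacher and S. Vargaftik, "How to send a real number using a single bit (and some shared randomness)," *ICALP*, 2021.

[12] M. Hegazy, R. Leluc, C. T. Li and A. Dieuleveut, "Compression with exact error distribution for federated learning," arXiv:2310.20682, 2023.

[13] J. Acharya, C. L. Canonne, P. Mayekar and H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?" arXiv:2104.00979, 2021.

[14] S. Salehkaleybar, A. Sharifnassab and S. J. Golestani, "One-shot federated learning: Theoretical limits and algorithms to achieve them," arXiv:1905.04634, 2019.

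[15] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[16] Z. Zukerman, B. Hamoud and K. Y. Levy, "Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning," arXiv:2507.05508, 2025.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[18] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[19] D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," arXiv:1610.02132, 2016.

[20] S. Lacoste-Julien, M. Schmidt and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

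[21] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, 1938.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
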